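\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lf}{\lfloor}
\newcommand{\rr}{\rceil}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\fin}{\hfill$\square$}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{Definition}{\bf Definition}
\newtheorem{rem}{\bf Remark}

\title{When feedback competes with full preview for linear systems subject to input saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract} Consider the system $\dot x=Ax+B\sigma(u+d)+w$ with error $e=Cx-r$, where $\sigma$ is a saturation and the disturbances $d,w$ and the reference $r$ are arbitrary. We compare $e$ with the error $e^*$ of an open-loop control that knows $w$ and $r$ in advance and uses at most a fraction $\theta<1$ of the actuator range. For stabilizable and observable systems, we prove that a nonanticipative controller can match $\Vert e^*\Vert_\infty$ up to a constant factor, for every $\theta<1$, if and only if $A$ has no eigenvalue with positive real part and the system is minimum phase (strongly detectable). The second condition is void when $e=x$. Under these conditions we construct, for each $\theta<1$ and $\mu>0$, a finite-dimensional discontinuous error feedback which is globally stabilizing and gives $\Vert e\Vert_p\leq\gamma(\Vert e^*\Vert_p+\mu\Vert d\Vert_p)$ for all $p\in[1,\infty]$, with $\gamma$ independent of $p$ and $\mu$. In general one can neither take $\theta=1$ nor use a static feedback. For controllable systems with imaginary spectrum, we deduce the exact threshold below which a sustained external disturbance can be tolerated.

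\section{Introduction}
We study how well a feedback can cope with unknown signals when its actuators saturate. The plant is
\begin{equation}\label{sys}
(\Sigma)\qquad \dot x=Ax+B\sigma(u+d)+w,\qquad e=Cx-r,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $\sigma$ saturates each component at the levels $\pm1$. The signal $d$ is the \emph{internal disturbance}, $w$ is the \emph{external disturbance} and $r$ is a reference. Stabilization corresponds to $e=x$, that is, to $C=Id_n$ and $r=0$.

In the absence of disturbances, $(\Sigma)$ can be globally stabilized exactly when $(A,B)$ is stabilizable and $A$ has no eigenvalue with positive real part, cf. \cite{Teel,SSY}. Internal disturbances are well understood too. A finite $L_p$-gain from $d$ to $x$ was obtained by Liu, Chitour and Sontag \cite{LCS} for neutrally stable $A$. Saberi, Hou and Stoorvogel \cite{SHS} treated the general case with a scheduled feedback related to that of Megretski \cite{Meg}. For integrator chains, Chitour, Harmouche and Laghrouche \cite{CHL} reached the same conclusion with an explicit feedback derived from homogeneous Lyapunov functions.

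External disturbances behave differently. No finite gain from $w$ to $x$ exists unless $A$ is Hurwitz, and a bounded $w$ may defeat every control, cf. \cite{SSS}. The literature has therefore looked for classes of harmless signals. Wang, Saberi, Grip and Stoorvogel \cite{WSGS} keep the state bounded for two classes of sustained disturbances, which are either misaligned with the input or free of resonant components. For integrator chains, \cite{CHL} gives $L_\infty$ estimates for such disturbances, and its last remark points out that the proposed feedback uses the matched part of $w$. Output regulation under saturation \cite{LSS} assumes that $w$ and $r$ come from a known exosystem. These results leave open which signals can be handled at all, and how far feedback is from the best response to a given signal.

We address both questions by changing the right-hand side of the gain inequality. We measure $(w,r)$ by the error $e^*$ that it inflicts on a control which knows the whole future. We then ask for one feedback such that
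\begin{equation}\label{goal}
\Vert e\Vert_p\leq\gamma\Vert e^*\Vert_p\qquad\hbox{for all $w$, $r$ and $x(0)$.}
\end{equation}
Bounds of this type are called competitive. They are known for unconstrained linear systems with quadratic or strongly convex costs, cf. \cite{Shi,GH}. We restrict the previewing control to a fraction $\theta$ of the actuator range, where $\theta<1$ may be as close to one as desired. Such a handicap is the resource augmentation of online algorithms \cite{KP}. It was used in \cite{FM} for a server with bounded speed, which is a discrete-time counterpart of the case $A=0$. In control theory, the closest result that we know of is due to Levant \cite{Lev}. His output feedback for an integrator chain has an asymptotic accuracy proportional to the measurement noise. This can be read as an asymptotic form of Eq.~\eqref{goal} for $e=x_1-r$, $p=\infty$ and small $\theta$.

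In this paper, we determine the stabilizable and observable systems for which Eq.~\eqref{goal} can be achieved for all $p$ and every $\theta<1$. They are the minimum phase systems with no exponentially unstable mode (Theorems~\ref{main} and~\ref{nec}). In particular, for $e=x$, every plant that can be globally stabilized qualifies. The feedback measures only $e$, contains no model of $w$ or $r$, and has an arbitrarily small gain from $d$. It is dynamic and discontinuous, and we do not estimate $\gamma$. Theorem~\ref{sharp} shows that memory and the margin $1-\theta$ are needed in general. For controllable plants with imaginary spectrum, Theorem~\ref{thr} then decides which sustained disturbances can be tolerated, except on the threshold itself.

The starting point is the idea of \cite{CHL} that a saturation acts on large signals as a relay, so that homogeneous Lyapunov functions apply. We use the functions of Hong \cite{Hong} and the differentiators of Levant \cite{Lev}, the latter combined with a linear observer as in \cite{FLD}. Two difficulties remain. First, the previewing control may use almost the whole actuator range, so the range cannot be divided among the Jordan blocks of $A$. We let one relay law serve all the blocks, and we add a stable copy of the plant, reminiscent of anti-windup filters \cite{TK}, which turns the spare range into a small virtual input in every direction. Second, an error of size $\lambda$ evolves on the time scale $\lambda^{1/q}$ in a chain of length $q$. The level sets of a sum of Lyapunov functions therefore do not give a linear gain. We recover it by treating the chains from the slowest to the fastest, separately at each level $\lambda$.

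\section{Notations and main definitions}
We write $\vert\cdot\vert$, $\vert\cdot\vert_1$ and $\vert\cdot\vert_\infty$ for the usual vector norms, and $a_+=\max(a,0)$. The norms of $L_p(0,T)$ and $L_p(\R_+)$ are $\Vert\cdot\Vert_{p,T}$ and $\Vert\cdot\Vert_p$. The canonical basis of $\R^n$ is $(\be_i)$, and $J_n$ is the nilpotent Jordan block with $J_n\be_{i+1}=\be_i$. The projection onto the closed ball of radius $R$ centered at zero is $\pi_R$. For a vector $h\neq0$ and $a\geq0$, we set $\lf h\rr^a=\vert h\vert^{a-1}h$. We set $\lf0\rr^a=0$ for $a>0$, while $\lf0\rr^0$ is the closed unit ball.

The letters $c,K$ denote positive constants which may change from line to line, and $f\lesssim g$ means $f\leq Kg$. These constants depend on the plant and on $\theta$. They never depend on the signals, the trajectory, $p$, $T$, or the parameters $\lambda$ and $\mu$ below.

\begin{Definition}
A saturation function is a map $\sigma(u)=(\sigma_1(u_1),\dots,\sigma_m(u_m))^T$ where each $\sigma_i:\R\to[-1,1]$ is continuous and tends to $\pm1$ at $\pm\infty$.
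\end{Definition}

The \emph{data} are the initial state $x_0$ and the signals $w,r,d$, which are only assumed to be locally integrable. For $\theta\in(0,1]$, a \emph{$\theta$-admissible error} is any function $e^*=Cx^*-r$ with
\begin{equation}\label{star}
\dot x^*=Ax^*+Bv^*+w,\qquad x^*(0)=x_0,\qquad\vert v^*(t)\vert_\infty\leq\theta .
\end{equation}
The measurable input $v^*$ may depend on the data in any way.

\begin{Definition}
Take $d=0$. A nonanticipative controller assigns a nonempty set of inputs $u$ to each $(x_0,w,r)$, in such a way that, if two sets of data agree on $[0,T]$, every input for the first agrees on $[0,T]$ with some input for the second. It is $(\theta,p)$-competitive if there is $\gamma$ such that $\Vert e\Vert_p\leq\gamma\Vert e^*\Vert_p$ for all data, all assigned inputs and all $\theta$-admissible errors.
\end{Definition}
Such a controller may know the entire past of $x$, $w$ and $r$.

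\begin{Definition}\label{mp}
The system is minimum phase if there is no pair $(s,a)\in\mathbb C\times\mathbb C^n$ with $\re s\geq0$, $a\neq0$, $Ca=0$ and $(s\,Id_n-A)a\in\ran B$.
\end{Definition}
\begin{rem}
This is the strong detectability of \cite{Hau}. It implies that $(C,A)$ is detectable, and it always holds if $C=Id_n$. For a minimal system with one input and one output, it says that the transfer function has no zero in the closed right half-plane.
\end{rem}

All $L_p$ estimates will come from the following form of the Hardy--Littlewood--P\'olya order.
\begin{Definition}
For nonnegative signals $f,g$, we write $f\prec g$ if
\begin{equation}\label{prec}
\int_0^T(f-K\lambda)_+\,dt\leq K\int_0^T(g-\lambda)_+\,dt\qquad\hbox{for all }\lambda,T>0 .
\end{equation}
\end{Definition}
This relation is transitive, is implied by $f\lesssim g$, and is stable under finite sums on the left. We also use the next three facts.
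\begin{itemize}
\item[(D1)] If $f\prec g$, then $\Vert f\Vert_{p,T}\leq K\Vert g\Vert_{p,T}$ for all $p\in[1,\infty]$. For $1<p<\infty$, integrate Eq.~\eqref{prec} against $\lambda^{p-2}d\lambda$. For $p=1$ and $p=\infty$, let $\lambda$ decrease to $0$ and to $\Vert g\Vert_{\infty,T}$ respectively.
\item[(D2)] If $f\prec1+g$, then $(f-K)_+\prec g$. It suffices to use the level $1+\lambda$.
\item[(D3)] If $\dot y=A'y+g$ with $A'$ Hurwitz and $y(0)=0$, then $\vert y\vert\prec\vert g\vert$. Indeed, $\vert y\vert\lesssim k*\vert g\vert\leq\lambda+k*(\vert g\vert-\lambda)_+$ for some probability density $k$ on $\R_+$.
\end{itemize}

\section{Preliminary results on chains}
A \emph{chain of length $q$} is a space $H^q$, with $H$ Euclidean, equipped with an operator
$$
(\cA y)_i=Sy_i+y_{i+1},\qquad1\leq i\leq q,\qquad y_{q+1}=0 .
$$
We require either that $S$ is skew-symmetric, or that $q=1$ and $\la Sh,h\ra\leq0$ for all $h\in H$. Homogeneity refers to the weights $q_i=q+1-i$ of the components $y_i$. The function
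$$
N(y)=\sum_{i=1}^q\vert y_i\vert^{q/q_i}
$$
has degree $q$. It satisfies $N(y+y')\lesssim N(y)+N(y')$, $\vert y_1\vert\leq N(y)$ and $\vert y\vert\lesssim1+N(y)$. On bounded sets, $N(y)\lesssim\vert y\vert$.

By a \emph{Lyapunov function} on the chain, we mean a positive definite $C^1$ function $V$, homogeneous of degree $q+1$. Its partial gradient $\nabla_iV$ has degree $i$, so that
\begin{equation}\label{hom}
N\lesssim V^{q/(q+1)}\lesssim N,\qquad\vert\nabla_iV\vert\lesssim N^{i/q}.
\end{equation}

The first two propositions are vector-valued versions of known constructions, cf. \cite{Hong} for the first and \cite{Lev,APA,CM} for the second. They are proved in the Appendix.

\begin{proposition}\label{clf}
For every chain and every $\kappa>0$, there are a Lyapunov function $V$ and a continuous map $\alpha:H^q\setminus\{0\}\to H^q$, homogeneous of degree zero and with only its last component nonzero, such that $\vert\alpha\vert\leq\kappa$ and
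$$
\la\nabla V(y),\cA y+\alpha(y)\ra\leq-cN(y).
$$
\end{proposition}

\begin{proposition}\label{obs}
For every chain and every $\bar f>0$, there are a Lyapunov function $W$ and gains $l_i>0$ with the following property. Set $\Gamma(h)=(l_i\lf h\rr^{1-i/q})_{1\leq i\leq q}$. For all $y\in H^q$, $h\in H$, $g\in\Gamma(h)$ and $\vert f\vert\leq\bar f$,
$$
\la\nabla W(y),\cA y-g+f\ra\leq-cN(y)+K\Big(\vert h-y_1\vert+\sum_{i<q}\vert f_i\vert\Big).
$$
\end{proposition}

The next result handles chains of different lengths. No smallness is required of the coupling constant $K$.

\begin{proposition}\label{scales}
For $1\leq j\leq J$, let $n_j\geq1$, let $V_j(\cdot)\geq0$ be locally absolutely continuous with $V_j(0)=0$, and set $N_j=V_j^{n_j/(n_j+1)}$. Assume that, for some signal $f\geq0$ and every subset $I$ of indices,
\begin{equation}\label{subset}
\sum_{j\in I}\dot V_j\leq-c\sum_{j\in I}N_j+K\Big(f+\sum_{j\notin I}N_j\Big)\qquad\hbox{a.e.}
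\end{equation}
Then $\sum_jN_j\prec f$.
\end{proposition}

{\bf Proof.} Fix $\lambda,T>0$ and set $E=\int_0^T(f-\lambda)_+$. Order the indices so that the times $\tau_j=\lambda^{1/n_j}$ are nonincreasing. We show by induction that
$$
\int_0^T(N_j-K_j\lambda)_+\leq K_jE,
$$
with $K_j$ depending only on $c,K,J$ and $j$.

Set $f_j=f+\sum_{i<j}N_i$ and $K'=1+\sum_{i<j}K_i$. By the induction hypothesis, $\int_0^T(f_j-K'\lambda)_+\leq K'E$. Define
$$
Q=\max(1,2KK'/c),\qquad Y=\sum_{i\geq j}V_i,\qquad\Lambda=JQ^2\lambda\tau_j .
$$
If $i\geq j$ and $N_i\leq Q\lambda$, then $V_i\leq Q^2\lambda\tau_i\leq Q^2\lambda\tau_j$. Hence $Y>\Lambda$ forces $\sum_{i\geq j}N_i>Q\lambda$. On the set $\{Y>\Lambda\}$, Eq.~\eqref{subset} with $I=\{j,\dots,J\}$ therefore gives
$$
\dot Y\leq-\frac c2\sum_{i\geq j}N_i+K(f_j-K'\lambda)_+ .
$$
Integrating the derivative of $(Y-\Lambda)_+$ over $[0,T]$, we get $\frac c2\int_0^TN_j\mathbf1_{Y>\Lambda}\leq KK'E$. Finally, $N_j>JQ^2\lambda$ implies $V_j=N_jN_j^{1/n_j}>\Lambda$. We may thus take $K_j=JQ^2$. \fin

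\section{Solution to the competitive control problem}\label{sol}
In this section we assume that
\begin{itemize}
\item[(H)] $(A,B)$ is stabilizable, $A$ has no eigenvalue with positive real part, and the system is minimum phase.
\end{itemize}
The feedback relies on two decompositions of the state space. Poles govern large signals and zeros govern small ones.

The \emph{outer decomposition} $\R^n=\bigoplus_{j\in\cO}X_j$ splits $A$ into chains. Each real Jordan block with imaginary spectrum is a chain with $H=\R$ or $\R^2$. The Hurwitz part of $A$, with a suitable inner product, is a chain of length one. We use coordinates in which the norm of $\R^n$ is that of the orthogonal sum of these chains.

The \emph{inner decomposition} comes from Morse's canonical form \cite{Morse}. That theorem provides matrices $F_0,L_0$, and bases of the state, input and output spaces, in which $(A+BF_0+L_0C,B,C)$ is a direct sum of four systems, apart from ineffective inputs and zero outputs. The first has no input and no output. The second is controllable and has no output. The third is observable and has no input. The fourth consists of integrator chains, each with its own input at the last component and its own output at the first.

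Definition~\ref{mp} is unaffected by $F_0$ and $L_0$. It forces the second system to be absent and the first to be Hurwitz. We make the third Hurwitz by modifying $L_0$. Thus, with $A_0=A+BF_0+L_0C$, there is an $A_0$-invariant decomposition $\R^n=X_s\oplus\bigoplus_{j\in\cI}X_j$ such that:
\begin{itemize}
\item $A_0$ is Hurwitz on $X_s$, and each $X_j$ is a chain for $A_0$ with $H=\R$ and $S=0$;
\item $\ran B$ is spanned by the last basis vectors of these chains;
\item $Cy$ depends only on $y^s$ and the $y^j_1$, and $y^j_1=\ell_jCy$ for some row vectors $\ell_j$.
\end{itemize}
Here and below, $y^s$ and $y^j$ are the components of $y$ in the relevant decomposition, the sets $\cO$ and $\cI$ being disjoint. We measure vectors by
$$
N_0(y)=\vert y^s\vert+\sum_{j\in\cI}N(y^j),\quad N_\infty(y)=\sum_{j\in\cO}N(y^j),\quad
M(y)=\begin{cases}N_0(y),&\vert y\vert\leq1,\\N_\infty(y),&\vert y\vert>1.\end{cases}
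$$
The function $M$ is comparable to $N_0$ on bounded sets and to $N_\infty$ outside any neighborhood of zero. In particular, $\vert Cy\vert\lesssim M(y)$.

Fix $\theta\in(0,1)$ and set $\eps=(1-\theta)/3$. Choose $s_0>0$ so that $\operatorname{sign}(s)\sigma_i(s)\geq1-\eps$ for all $i$ and $\vert s\vert\geq s_0$. Choose $F_1,L_1$ so that $A+BF_1$ and $A+L_1C$ are Hurwitz. The feedback consists of the estimator
\begin{equation}\label{est}
\begin{aligned}
\dot\xi&=(A+L_1C)\xi-L_1e,\qquad\bar e=\pi_{R_1}(e-C\xi),\\
\dot\zeta&\in A_0\zeta+(L_1-L_0)\bar e-\sum_{j\in\cI}\Gamma_j(\zeta^j_1-\ell_j\bar e),\\
\dot\psi&\in A\psi-\sum_{j\in\cO}\Gamma_j(\psi^j_1-\xi^j_1),\qquad\hat z=\psi+\pi_R(\xi+\zeta-\psi),
\end{aligned}
\end{equation}
and of the control law
\begin{equation}\label{law}
\begin{aligned}
\dot\eta&=(A+BF_1)\eta-\alpha(\hat z-\eta),\qquad\hat g=B^T\nabla V(\hat z-\eta),\\
u_i&\in-s_0\lf\hat g_i\rr^0-\hat g_i/\mu,\qquad1\leq i\leq m.
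\end{aligned}
\end{equation}
The maps $\Gamma_j$, with values in $X_j$, come from Proposition~\ref{obs}. They are fixed below, together with the radii $R_1,R$, the $C^1$ function $V$ and the bounded continuous map $\alpha$. None of these depends on $\mu$.

A closed-loop trajectory is a locally absolutely continuous solution of Eqs.~\eqref{sys}, \eqref{est} and \eqref{law}. This differential inclusion is upper semicontinuous in the state, with compact convex values and linear growth. Its solutions exist and extend to $\R_+$, cf. \cite{Fil}, and our statements concern all of them.

Our main result is the following.

\begin{theorem}\label{main}
Assume (H) and let $\theta\in(0,1)$. One can choose the parameters in Eqs.~\eqref{est}, \eqref{law} and a constant $\gamma$ so that the following holds for every $\mu>0$.
\begin{itemize}
\item[$(i)$] Let $(\xi,\zeta,\psi,\eta)$ start at zero. For all data, every $\theta$-admissible error $e^*$, every $p\in[1,\infty]$ and every $T>0$,
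\begin{equation}\label{comp}
\Vert e\Vert_{p,T}\leq\gamma\big(\Vert e^*\Vert_{p,T}+\mu\Vert d\Vert_{p,T}\big).
\end{equation}
\item[$(ii)$] If $w$, $r$ and $d$ vanish, the origin of the closed-loop system is globally asymptotically stable.
\end{itemize}
\end{theorem}

\begin{rem}
For $e=x$, $x_0=0$ and $w=0$, one can take $e^*=0$. Eq.~\eqref{comp} is then finite-gain $L_p$-stability with arbitrarily small gain, which \cite{SHS,CHL} obtain by static feedback. For general data, it gives $e\equiv0$ whenever $d=0$ and exact tracking is possible within the range $\theta$.
\end{rem}
\begin{rem}
The relay can be removed from the control at a small cost. Using $u=-\hat g/\mu$, which is continuous in time, amounts to adding to $d$ a signal bounded by $s_0\sqrt m$. For $p=\infty$, this only adds $\gamma\mu s_0\sqrt m$ to the right-hand side of Eq.~\eqref{comp}.
\end{rem}

For the proof, fix a pair $(x^*,v^*)$ as in Eq.~\eqref{star} and set $v=\sigma(u+d)$ and $z=x-x^*$. Then
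\begin{equation}\label{z}
\dot z=Az+B(v-v^*),\qquad z(0)=0,\qquad e=Cz+e^*.
\end{equation}
The signals $w$ and $r$ have disappeared. The theorem rests on two propositions. The first says that $\hat z$ estimates $z$, whichever pair $(x^*,v^*)$ was fixed.

\begin{proposition}\label{pest}
One can choose the $\Gamma_j$, $R_1$ and $R$ so that, when the estimator starts at zero, the error $\tilde z=\hat z-z$ satisfies $M(\tilde z)\prec\vert e^*\vert$.
\end{proposition}

{\bf Proof of Proposition~\ref{pest}.} Write $z-\xi=b+h$, where
$$
\dot b=(A+L_1C)b+B(v-v^*),\quad b(0)=0,\qquad\dot h=(A+L_1C)h+L_1e^*.
$$
Then $\vert b\vert\leq K$, and $\vert h\vert\prec\vert e^*\vert$ by (D3). Choose $R_1$ larger than the resulting bound on $\vert Cb\vert$. Since $e-C\xi=Cb+Ch+e^*$, the signal $\nu=\bar e-Cb$ satisfies
$$
\vert\nu\vert\leq\min(2R_1,\vert Ch+e^*\vert),\qquad\hbox{hence}\quad\vert\nu\vert\prec\vert e^*\vert .
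$$

Since $A+L_1C=A_0+(L_1-L_0)C-BF_0$, the difference $\tilde\zeta=\zeta-b$ solves
$$
\dot{\tilde\zeta}\in A_0\tilde\zeta-\sum_{j\in\cI}\Gamma_j(\tilde\zeta^j_1-\ell_j\nu)+(L_1-L_0)\nu-B(v-v^*-F_0b).
$$
The last two terms are bounded independently of the $\Gamma_j$, and the last one only affects the last components of the chains. We apply Proposition~\ref{obs} with a bound $\bar f$ valid for all $\vert\nu\vert\leq2R_1$. It gives $\Gamma_j$ and $W_j$ such that
\begin{equation}\label{estin}
\frac d{dt}W_j(\tilde\zeta^j)\leq-cN(\tilde\zeta^j)+K\vert\nu\vert,\qquad j\in\cI.
\end{equation}
The component $\tilde\zeta^s$ solves a Hurwitz linear equation driven by $\nu$. By Proposition~\ref{scales} with $J=1$ and by (D3), $N_0(\tilde\zeta)\prec\vert e^*\vert$.

Similarly, $\tilde\psi=\psi-z$ solves
$$
\dot{\tilde\psi}\in A\tilde\psi-\sum_{j\in\cO}\Gamma_j\big(\tilde\psi^j_1+(b+h)^j_1\big)-B(v-v^*),
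$$
and Proposition~\ref{obs} gives $\Gamma_j$ and $W_j$ such that
\begin{equation}\label{estout}
\frac d{dt}W_j(\tilde\psi^j)\leq-cN(\tilde\psi^j)+K(1+\vert h\vert),\qquad j\in\cO.
\end{equation}
By Proposition~\ref{scales} and (D2), $(N_\infty(\tilde\psi)-K_0)_+\prec\vert e^*\vert$ for some constant $K_0$. As long as $\vert h\vert\leq1$, Eq.~\eqref{estout} also yields a bounded invariant neighborhood of zero which $\tilde\psi$ enters in finite time. For later use, we enlarge $K_0$ so that $N_\infty\leq K_0$ on it.

Choose $R\geq2$ so that $\vert y\vert>R/2$ implies $N_\infty(y)\geq K_0+1$. We claim that
\begin{equation}\label{Mz}
M(\tilde z)\lesssim N_0(\tilde\zeta)+\vert h\vert+(N_\infty(\tilde\psi)-K_0)_+ .
\end{equation}
Note that $\tilde z=\tilde\psi+\pi_R(\tilde\zeta-h-\tilde\psi)$. If $\vert\tilde\psi\vert$ and $\vert\tilde\zeta-h\vert$ are both at most $R/2$, then $\tilde z=\tilde\zeta-h$ is bounded and $M(\tilde z)\lesssim N_0(\tilde\zeta)+\vert h\vert$. Otherwise, the right-hand side of Eq.~\eqref{Mz} is bounded below by a positive constant, while $M(\tilde z)\lesssim1+N_\infty(\tilde\psi)$. This proves the claim and the proposition. \fin

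We next choose $V$ and $\alpha$. Fix $\kappa>0$ so small that $\vert\alpha\vert\leq\kappa$ and $\eta(0)=0$ imply $\vert F_1\eta\vert_\infty\leq\eps/2$ in Eq.~\eqref{law}. Given functions $V_j$ on the chains and a subset $I$ of $\cO$ or of $\cI$, we write $V_I(y)=\sum_{j\in I}V_j(y^j)$.

\begin{proposition}\label{pV}
There are Lyapunov functions $V_j$ on the chains, a quadratic form $V_s$ on $X_s$, a number $\rho\in(0,1/2)$, a positive definite $C^1$ function $V$ and a continuous map $\alpha$ with $\vert\alpha\vert\leq\kappa$, such that the following holds.
\begin{itemize}
\item[$(a)$] $\la\nabla V,Ay+\alpha(y)\ra-\eps\vert B^T\nabla V\vert_1<0$ for every $y\neq0$.
\item[$(b)$] $V=V_\cO$ for $\vert y\vert\geq1$. For $j\in\cO$ and $\vert y^j\vert$ large, $\alpha(y)^j=\alpha_j(y^j)$, where $(V_j,\alpha_j)$ is as in Proposition~\ref{clf}.
\item[$(c)$] For $\vert y\vert\leq2\rho$, one has $V=V_s(y^s)+V_\cI$, $\alpha(y)=L_0Cy$ and, for all $I\subset\cI$,
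\begin{equation}\label{inner}
\la\nabla V_I,Ay+L_0Cy\ra-\eps\vert B^T\nabla V_I\vert_1\leq-c\sum_{j\in I}N(y^j).
\end{equation}
\end{itemize}
\end{proposition}

{\bf Proof of Proposition~\ref{pV}.} Fix $\rho_0\in(0,1/2)$ with $\vert Ay\vert<\kappa$ for $\vert y\vert\leq2\rho_0$. For $j\in\cO$, take $(V_j,\alpha_j)$ from Proposition~\ref{clf} with the bound $\kappa/n$. The map
$$
\alpha^\infty(y)=\sum_{j\in\cO}\min\big(1,N(y^j)/\delta\big)\,\alpha_j(y^j)
$$
is continuous, and $\la\nabla V_\cO,Ay+\alpha^\infty\ra\leq-cN_\infty(y)+K\delta$ by Eq.~\eqref{hom}. We fix $\delta>0$ so that this is negative for $\vert y\vert\geq\rho_0$.

For $j\in\cI$, take $V_j$ from Proposition~\ref{clf} with a bound $\kappa'$. The last basis vectors of these chains lie in $\ran B$. For $\kappa'$ small and all $I\subset\cI$, we therefore have
$$
\la\nabla V_I,A_0y\ra\leq\frac\eps2\vert B^T\nabla V_I\vert_1-c\sum_{j\in I}N(y^j).
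$$
Since $Ay+L_0Cy=A_0y-BF_0y$, Eq.~\eqref{inner} holds whenever $\vert F_0y\vert_\infty\leq\eps/2$. Let $V_s$ be a strict quadratic Lyapunov function for $A_0$ on $X_s$, and set $V^0=V_s+V_\cI$. Note that $B^T\nabla V_s=0$.

We now join $V^0$ to $V_\cO$. Let $P,Q$ be proper, positive definite $C^1$ functions whose derivatives along one linear vector field are positive outside zero. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Given $\tau>0$, take $\Lambda$ with $\Lambda Q\geq P$ on $\{\tau\leq P\leq2\tau\}$. Then
$$
\chi(P/\tau)P+\big(1-\chi(P/\tau)\big)\Lambda Q
$$
also has a positive derivative along that field outside zero. Let $Q_0$ be the sum of the squares of the inner coordinates. The construction applies to $(\vert y\vert^2,V_\cO)$, to $(Q_0,\vert y\vert^2)$ and to $(V^0,Q_0)$, with the generators of the outer, standard and inner dilations respectively, the weight on $X_s$ being one. We perform it in three successively smaller shells inside $\{\vert y\vert<\rho_0\}$. This yields a positive definite $V$ with no critical point except zero, equal to $V^0$ near zero and to a multiple of $V_\cO$ for $\vert y\vert\geq\rho_0$. We absorb the factor into the $V_j$, $j\in\cO$.

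Take $\rho<\rho_0/3$ such that $V=V^0$, $\vert F_0y\vert_\infty\leq\eps/2$ and $\vert L_0Cy\vert\leq\kappa$ for $\vert y\vert\leq3\rho$. Item $(a)$ and the bound $\vert\alpha\vert\leq\kappa$ are convex conditions on $\alpha(y)$. They are met by $L_0Cy$ on $\{\vert y\vert<3\rho\}$, by $-\kappa\nabla V/\vert\nabla V\vert$ on $\{2\rho<\vert y\vert<2\rho_0\}$, and by $\alpha^\infty$ on $\{\vert y\vert>\rho_0\}$. A partition of unity gives $\alpha$. \fin

{\bf Proof of Theorem~\ref{main}.} Set
$$
y=z-\eta,\qquad\hat y=\hat z-\eta=y+\tilde z,\qquad a=v^*+F_1\eta,\qquad f=M(\tilde z)+\mu\vert d\vert .
$$
Then $y(0)=0$, $\vert a\vert_\infty\leq1-2\eps$ and
\begin{equation}\label{y}
\dot y=Ay+\alpha(\hat y)+B(v-a).
\end{equation}
For every $g\in\R^m$ and every $i$, we have
$$
g_i(v_i-a_i)\leq-\eps\vert g_i\vert+3\big(\vert g_i-\hat g_i\vert+\mu\vert d_i\vert\big).
$$
Indeed, if $\vert g_i\vert>\vert g_i-\hat g_i\vert+\mu\vert d_i\vert$, then $u_i+d_i$ has the sign of $-g_i$ and modulus at least $s_0$, so the left-hand side is at most $-\eps\vert g_i\vert$. Otherwise we bound it by $2\vert g_i\vert$. Hence, for every $C^1$ function $U$,
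\begin{equation}\label{key}
\begin{aligned}
\frac d{dt}U(y)\leq{}&\la\nabla U(y),Ay+\alpha(\hat y)\ra-\eps\vert B^T\nabla U(y)\vert_1\\
&+3\big\vert B^T\big(\nabla U(y)-\nabla V(\hat y)\big)\big\vert_1+3\mu\vert d\vert_1 .
\end{aligned}
\end{equation}
We use this inequality in three regimes to show that $M(y)\prec f$.

\emph{Large states.} For $j\in\cO$, we claim that
\begin{equation}\label{block}
\la\nabla V_j(y^j),Ay^j+\alpha(\hat y)^j\ra+3\big\vert B^T\big(\nabla V_j(y^j)-\nabla V_j(\hat y^j)\big)\big\vert_1\leq-cN(y^j)+K\big(1+N(\tilde z^j)\big).
\end{equation}
Suppose first that $1+N(\tilde z^j)\leq\tau N(y^j)$ with $\tau$ small. Then $\hat y^j$ is large, so $\alpha(\hat y)^j=\alpha_j(\hat y^j)$. After the dilation which brings $y^j$ to $\{N=1\}$, the points $y^j$ and $\hat y^j$ are close. By homogeneity and uniform continuity, $\vert\alpha_j(\hat y^j)-\alpha_j(y^j)\vert$ and $\vert\nabla V_j(\hat y^j)-\nabla V_j(y^j)\vert/N(y^j)$ tend to zero uniformly with $\tau$. For a fixed small $\tau$, the claim then follows from Proposition~\ref{clf}. In the remaining case, Proposition~\ref{clf} and Eq.~\eqref{hom} bound the left-hand side by $K(1+N(y^j)+N(\tilde z^j))$, and $N(y^j)\lesssim1+N(\tilde z^j)$. The claim follows again.

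The difference $\nabla V-\nabla V_\cO$ is bounded, and $\vert\nabla V_j(\hat y^j)\vert\lesssim1+N(y^j)+N(\tilde z^j)$. Thus Eqs.~\eqref{key} and \eqref{block} give, for every $I\subset\cO$,
\begin{equation}\label{large}
\dot V_I\leq-c\sum_{j\in I}N(y^j)+K\Big(1+f+\sum_{j\in\cO\setminus I}N(y^j)\Big).
\end{equation}
By Proposition~\ref{scales} and (D2), $(N_\infty(y)-K)_+\prec f$.

\emph{Intermediate states.} For every $\delta>0$ there are $c_\delta,K_\delta>0$ such that
\begin{equation}\label{mid}
\dot V\leq-c_\delta+K_\delta f\qquad\hbox{a.e. on }\{V(y)>\delta\}.
\end{equation}
For large $\vert y\vert$, this is Eq.~\eqref{large} with $I=\cO$. On the remaining compact set, take $U=V$ in Eq.~\eqref{key}. By Proposition~\ref{pV}$(a)$ and continuity, the right-hand side is at most $-c_\delta+3\mu\vert d\vert_1$ when $\tilde z$ is small. For other values of $\tilde z$, it is at most $K(1+f)$ and $f$ is bounded below by a positive constant. This proves Eq.~\eqref{mid}.

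For $\lambda\leq c_\delta/(2K_\delta)$, integrating the derivative of $(V-\delta)_+$ gives
$$
\frac{c_\delta}2\int_0^T\mathbf1_{V>\delta}\leq K_\delta\int_0^T(f-\lambda)_+ .
$$
For larger $\lambda$, one has $(1-2K_\delta\lambda/c_\delta)_+=0$. Therefore $\mathbf1_{V>\delta}\prec f$. Choose $\delta$ so that $\vert y\vert>\rho$ implies $V(y)>\delta$. Together with the previous step, this yields
\begin{equation}\label{outside}
(1+M(y))\mathbf1_{\vert y\vert>\rho}\prec f .
\end{equation}

\emph{Small states.} Set $\bar y=\pi_\rho(y)$ and $f_1=f+\mathbf1_{\vert y\vert>\rho}$, so that $f_1\prec f$. Since $\vert\dot y\vert\lesssim1+\vert y\vert$, the derivative of $\bar y$ is bounded. We claim that, for every $I\subset\cI$,
\begin{equation}\label{small}
\frac d{dt}V_I(\bar y)\leq-c\sum_{j\in I}N(\bar y^j)+K\Big(f_1+\sum_{j\in\cI\setminus I}N(\bar y^j)\Big),\qquad\vert\dot{\bar y}^s-A_0\bar y^s\vert\lesssim f_1 .
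\end{equation}
If $\vert y\vert>\rho$ or $\vert\tilde z\vert>\rho$, this holds because $f_1\geq c$ and all the other terms are bounded. At almost every other time, $\bar y=y$, $\dot{\bar y}=\dot y$, and Proposition~\ref{pV}$(c)$ applies to $y$ and $\hat y$. In particular, $\alpha(\hat y)=L_0Cy+L_0C\tilde z$ with $\vert C\tilde z\vert\lesssim f$, and Eq.~\eqref{y} gives the second inequality. For $j\in\cI$, the vector $B^T\nabla V_j$ involves only the last partial derivative of $V_j$, so it is continuous and homogeneous of the same degree as $N$. Hence $\vert B^T\nabla V_j\vert_1\lesssim N$ and, for every $\tau>0$,
$$
\big\vert B^T\big(\nabla V_j(\hat y^j)-\nabla V_j(y^j)\big)\big\vert_1\leq\tau N(y^j)+K_\tau N(\tilde z^j).
$$
Since $B^T\nabla V_s=0$, the first inequality in Eq.~\eqref{small} follows from Eq.~\eqref{key} with $U=V_I$ and Eq.~\eqref{inner}, by taking $\tau$ small.

Proposition~\ref{scales} and (D3) now give $N_0(\bar y)\prec f_1$. With Eq.~\eqref{outside}, we conclude that $M(y)\prec f$.

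The map $\alpha$ is bounded and equals $L_0C$ near zero, so $\vert\alpha(\hat y)\vert\lesssim M(y)+M(\tilde z)$. By (D3), $\vert\eta\vert\prec f$. Since $e=e^*+Cy+C\eta$, Proposition~\ref{pest} gives
$$
\vert e\vert\prec\vert e^*\vert+\mu\vert d\vert,
$$
and Item $(i)$ follows from (D1).

For Item $(ii)$, let the initial state of the closed loop be arbitrary, and take $z=x$, $v^*=0$, $e^*=0$ and $b(0)=0$. Eqs.~\eqref{estin}--\eqref{Mz} remain valid, and so does Eq.~\eqref{mid} as long as $\vert F_1\eta\vert_\infty\leq\eps$. The last condition eventually holds by the choice of $\kappa$. The signals $h$ and $\nu$ decay exponentially. Hence $\tilde\zeta\to0$, and eventually $N_\infty(\tilde\psi)\leq K_0$. By Eq.~\eqref{Mz}, $f\to0$, and Eq.~\eqref{mid} gives $y\to0$. It follows successively that $\eta$, $x$, $\xi$ and $\bar e$ tend to zero. Finally, $\zeta^s\to0$, and Proposition~\ref{obs} applied to the $\zeta^j$ and $\psi^j$ themselves shows that they tend to zero too.

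If the initial state is small, the two conditions said to hold eventually hold from time zero. The same inequalities, taken in the same order, then keep each of these convergent signals uniformly small. This is Lyapunov stability. \fin

\section{Necessity of the assumptions}
We first show that (H) is exactly the right condition, even for controllers that have full information on the past.

\begin{theorem}\label{nec}
Let $(A,B)$ be stabilizable and $(C,A)$ observable. The following statements are equivalent.
\begin{itemize}
\item[$(a)$] For every $\theta\in(0,1)$, there is a $(\theta,\infty)$-competitive nonanticipative controller.
\item[$(b)$] $A$ has no eigenvalue with positive real part and the system is minimum phase.
\item[$(c)$] For every $\theta\in(0,1)$, one finite-dimensional error feedback is $(\theta,p)$-competitive for all $p\in[1,\infty]$, with a common constant.
\end{itemize}
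\end{theorem}

{\bf Proof.} Theorem~\ref{main} gives $(b)\Rightarrow(c)$, and $(c)\Rightarrow(a)$ is clear. Assume $(a)$. Call \emph{motion} any solution of $\dot x=Ax+Bv$ with $x(0)=0$ and $\vert v\vert_\infty\leq1$.

Let $x^\circ$ be a motion, let $T>0$ and set $\delta=\Vert Cx^\circ\Vert_{\infty,T}$. Consider the two sets of data $x_0=0$, $w=0$, $r_\pm=\pm\theta\mathbf1_{t>T}Cx^\circ$. The choice $x^*=\pm\theta x^\circ$ gives $\Vert e^*\Vert_\infty\leq\delta$. The controller has responses $x_\pm$ that agree on $[0,T]$. Therefore $\Delta=(x_+-x_-)/2$ is a motion such that
\begin{equation}\label{shadow}
\Delta(T)=0,\qquad\vert C(\Delta-\theta x^\circ)\vert\leq\gamma\delta\quad\hbox{on }(T,\infty).
\end{equation}

Suppose that $\ell A=s\ell$ with $\re s>0$, for a nonzero complex row vector $\ell$. Then $\ell B\neq0$, so we can choose $x^\circ$ and $T$ with $\theta\vert\ell x^\circ(T)\vert>\vert\ell B\vert_1/\re s$ and with zero input after $T$. Since $\vert\ell\Delta(T+t)\vert\leq e^{t\re s}\vert\ell B\vert_1/\re s$, the trajectory $\Delta-\theta x^\circ$ is unbounded. But its input is bounded, and so is its output by Eq.~\eqref{shadow}. This contradicts observability.

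Suppose now that there is a pair $(s,a)$ as in Definition~\ref{mp}. We may assume that $\re a\neq0$. The vector $a$ lies in the complexified controllable subspace, because $A$ is Hurwitz on the quotient. For integers $1\leq k\leq T$, consider a trajectory which vanishes until time $k-1$, is steered to $\re(e^{s(k-T)}a)$ at time $k$, and equals $\re(e^{s(t-T)}a)$ on $[k,T]$. Its state and input can be bounded independently of $k$ and $T$, so it is a motion once $a$ has been scaled down. On $[0,T]$, its output vanishes outside $[k-1,k]$. The average $x^\circ$ of these $T$ motions satisfies $x^\circ(T)=\re a$ and $\delta\lesssim1/T$.

Fix a real row vector $\ell$ and $t>0$, and set $G=\int_0^t\vert\ell Ce^{A\tau}B\vert_1d\tau$. Continue $x^\circ$ with the input that maximizes $\ell Cx^\circ(T+t)$. Eq.~\eqref{shadow} gives
$$
\theta\big(\ell Ce^{At}\re a+G\big)\leq G+\gamma\vert\ell\vert\delta .
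$$
Letting $T\to\infty$ and then $\theta\to1$, we obtain $\ell Ce^{At}\re a\leq0$ for all $\ell$ and $t$. This again contradicts observability. \fin

The next result concerns the margin and the memory of the feedback.

\begin{theorem}\label{sharp}
Let $e=x$ and $d=0$.
\begin{itemize}
\item[$(i)$] If $(A,B)$ is stabilizable and $A$ has an imaginary eigenvalue, no nonanticipative controller is $(1,p)$-competitive for any finite $p$.
\item[$(ii)$] If $(A,B)=(J_n,\be_n)$ with $n\geq2$, no Borel static feedback $u=k(x)$ is $(\theta,\infty)$-competitive for any $\theta>0$.
\end{itemize}
\end{theorem}

{\bf Proof.} For Item $(i)$, the imaginary eigenvalue provides a bounded solution of $\dot\phi=-A^T\phi$ with $G=\int_0^1\vert B^T\phi\vert_1>0$. Let $v^*$ be the componentwise sign of $B^T\phi$. Take $x_0=0$ and $w=0$ on $[0,1]$, and choose $w$ afterwards so that $x^*=0$ on $[2,\infty)$. A competitive controller answers zero data with $x\equiv0$, so it has a response to our data with $x=0$ on $[0,1]$. The function $\phi^T(x^*-x)$ is nondecreasing and equals $G$ at time one. Thus $\vert x\vert$ is bounded away from zero on $[2,\infty)$, whereas $x^*\in L_p$.

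For Item $(ii)$, set $\varphi(s)=\sigma(k(s\be_1))$, and let $\bar\varphi(s)$ be the mean of $\varphi$ over $[s-1,s+1]$. The function $\bar\varphi$ is Lipschitz. Consider the set of points reachable from zero for
$$
\dot z=J_nz+\be_n\big(\bar\varphi(z_1)-v^*\big),\qquad\vert v^*\vert\leq\theta .
$$
It has nonempty interior, since every small $C^n$ perturbation of the solution $z_1$ for $v^*=0$, with the same initial data, is admissible. It is forward invariant under the flow defined by $v^*=-\theta\tanh z_n$, whose divergence is $\theta/\cosh^2z_n$. If it were bounded, volumes in it would grow exponentially. So it is unbounded.

For a trajectory on $[0,T]$, extended by zero to negative times, set $Z=\Vert z_1\Vert_{\infty,T}$. The Landau--Kolmogorov inequality on a half-line gives $\Vert z_i\Vert_{\infty,T}\lesssim Z^{1-(i-1)/n}$. In particular, there are trajectories with $Z$ arbitrarily large. Fix one with $Z\geq1$.

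Let $\chi$ be a triangular wave with range $[-1,1]$ and $\chi(0)=0$. For $l>0$, the curve $x(t)=(z_1(t)+\chi(lt))\be_1$ is a closed-loop trajectory on $[0,T]$ for the disturbance $w=\dot x-J_nx-\be_n\varphi(x_1)$. As $l\to\infty$, a change of variable on each monotone piece shows that $\varphi(x_1)$ converges weakly to $\bar\varphi(z_1)$. Hence $x-x^*\to z$ uniformly on $[0,T]$. For $l$ large,
$$
\Vert x\Vert_{\infty,T}\geq Z-1,\qquad\Vert x^*\Vert_{\infty,T}\lesssim Z^{1-1/n}.
$$
After time $T$, we choose $w$ so that $x^*$ stays constant. Letting $Z\to\infty$ concludes the proof. \fin

\section{Boundedness under sustained external disturbances}
In this section $e=x$, the pair $(A,B)$ is controllable and the spectrum of $A$ is imaginary. We call $w$ \emph{sustained} if its integrals over intervals of length at most one are uniformly bounded. For such a signal, set
$$
\vartheta(w)=\limsup_{T\to\infty}\ \sup_{t\geq0}\ \sup_\phi\ \frac{\int_t^{t+T}\phi^Tw}{\int_t^{t+T}\vert B^T\phi\vert_1},
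$$
where $\phi$ ranges over the nonzero solutions of $\dot\phi=-A^T\phi$.

\begin{theorem}\label{thr}
Let $w$ be sustained.
\begin{itemize}
\item[$(i)$] If $\vartheta(w)<\theta<1$, the feedback of Theorem~\ref{main}, started at zero, keeps $x$ bounded for every $x_0$ and every bounded $d$.
\item[$(ii)$] If $\vartheta(w)>1$, every trajectory of $(\Sigma)$ is unbounded, whatever the control.
\end{itemize}
\end{theorem}

{\bf Proof.} In a complex Jordan basis, each coordinate of $\phi$ has the modulus of a polynomial of degree less than $n$. By rescaling time, and then by controllability, we get for $T\geq1$
\begin{equation}\label{nik}
\sup_{[t,t+T]}\vert\phi\vert\lesssim\frac1T\int_t^{t+T}\vert\phi\vert\lesssim\frac1T\int_t^{t+T}\vert B^T\phi\vert_1 .
\end{equation}
Moreover, $\frac d{dt}\phi^Tx=\phi^T(Bv+w)$ with $\vert v\vert_\infty\leq1$. If $x$ is bounded, integrating this identity and using Eq.~\eqref{nik} gives $\vartheta(w)\leq1$. This proves $(ii)$.

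By convex separation, a state $a$ at time $t$ can be steered to zero at time $t+T$ with $\vert v^*\vert_\infty\leq\theta$ if and only if
$$
\phi(t)^Ta+\int_t^{t+T}\phi^Tw\leq\theta\int_t^{t+T}\vert B^T\phi\vert_1\qquad\hbox{for all }\phi .
$$
If $\vartheta(w)<\theta$, Eq.~\eqref{nik} shows that this holds for some large $T$, all $t$ and $a\in\{0,x_0\}$. Thus Eq.~\eqref{star} has a solution which vanishes at every positive multiple of $T$. It is bounded because $w$ is sustained, and Eq.~\eqref{comp} gives $(i)$. \fin

\begin{rem}
For a single-input harmonic oscillator of frequency $\omega$ and $w=aB\cos\omega t$, one finds $\vartheta(w)=\pi\vert a\vert/4$. Resonant disturbances are thus tolerated for $\vert a\vert<4/\pi$, a bound which exceeds the saturation level. The theorem does not decide the case $\vartheta(w)=1$.
\end{rem}

We finally return to the perturbed integrator chain of \cite{CHL}, now with a feedback that uses no component of $w$.

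\begin{corollary}
Let $(A,B)=(J_n,\be_n)$ with $n\geq2$, and let the plant and the feedback of Theorem~\ref{main} start at zero. Set $D_i=\Vert w_i\Vert_\infty$ for $i<n$ and $D_n=\sup_t\vert\int_0^tw_n\vert$. Then
$$
\Vert x\Vert_\infty\lesssim\mu\Vert d\Vert_\infty+\sum_{i<n}\big(D_i+D_i^{n/(n-i)}\big)+D_n+D_n^n .
$$
\end{corollary}

{\bf Proof.} By Eq.~\eqref{comp} and superposition, it suffices to construct $x^*$ for each component of $w$ separately, with $\vert v^*\vert\leq\theta/n$. Let $\chi$ be smooth, compactly supported and equal to one near zero. For $i<n$ and $t\geq0$, set $k(t)=\chi(t/T)t^{i-1}/(i-1)!$. The causal convolutions $x^*_j=k^{(j-1)}*w_i$ and $v^*=k^{(n)}*w_i$ solve the equation for $x^*$ with the disturbance $w_i\be_i$. For $T\geq1$, they satisfy $\vert x^*\vert\lesssim D_iT^i$ and $\vert v^*\vert\lesssim D_iT^{i-n}$. We take $T^{n-i}=1+KD_i$ with $K$ large. The component $w_n$ reduces to the case $i=n-1$ by subtracting $\be_n\int_0^tw_n$ from $x^*$. \fin

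\section{Appendix}
Both proofs use the $C^1$ function
$$
Y_a(h,k)=\frac{\vert h\vert^{1+a}}{1+a}-\la h,k\ra+\frac{\vert k\vert^{1+1/a}}{1+1/a},\qquad a>0,\quad h,k\in H .
$$
It is nonnegative, it vanishes exactly when $k=\lf h\rr^a$, and $\nabla_hY_a=\lf h\rr^a-k$. They also use a standard consequence of compactness. Let $F$ be upper semicontinuous and $G\geq0$ continuous, both homogeneous of the same degree, with $F<0$ on $\{G=0\}\setminus\{0\}$. Then $F-lG<0$ outside zero for $l$ large.

The functions built below are invariant under the diagonal action of the orthogonal group of $H$, and they are multiples of $\vert y\vert^2$ when $q=1$. The operator $S$ therefore contributes a nonpositive term to their derivatives, and we may assume that $S=0$.

\subsection{Proof of Proposition~\ref{clf}}
Set $a_i=(2q-q_i)/q_i\geq1$ and $\nu_0=0$. Define recursively
$$
\beta_i=\lf\nu_{i-1}\rr^{a_i},\qquad\omega_i=\lf y_i\rr^{a_i}-\beta_i,\qquad U_i=\sum_{k\leq i}Y_{a_k}(y_k,\beta_k),
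$$
and, for $i<q$, $\nu_i=-l_i\lf\omega_i\rr^{q_{i+1}/(2q-q_i)}$. Each $\beta_{i+1}$ is a multiple of a power of $\omega_i$ with exponent larger than one, so all $\beta_i$ and $\omega_i$ are $C^1$. The function $U_i$ is $C^1$, positive definite in $(y_1,\dots,y_i)$ and of degree $2q$, and $\nabla_iU_i=\omega_i$.

Let $\Phi_i=\sum_{k<i}\la\nabla_kU_i,y_{k+1}\ra$. We show by induction that $\Phi_i<0$ at the nonzero points of $H^i$ where $\omega_i=0$. This is void for $i=1$. If it holds for some $i<q$, choose $l_i$ so large that $\Phi_i+\la\omega_i,\nu_i\ra<0$ outside zero. At a nonzero point where $\omega_{i+1}=0$, we have $y_{i+1}=\nu_i$ and $(y_1,\dots,y_i)\neq0$, and the last summand of $U_{i+1}$ has zero gradient. Hence $\Phi_{i+1}=\Phi_i+\la\omega_i,\nu_i\ra<0$ there.

Finally, $\nu_q=-l_q\omega_qU_q^{1/(2q)-1}$ has degree zero, and $\Phi_q+\la\omega_q,\nu_q\ra<0$ outside zero for $l_q$ large. For $\delta>0$ small, take
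$$
V(y)=U_q(y/\delta)^{(q+1)/(2q)},\qquad\alpha(y)=\big(0,\dots,0,\delta\nu_q(y/\delta)\big).
$$
The function $V$ is $C^1$ at zero because its partial gradients have positive degree. The required inequality follows by homogeneity. \fin

\subsection{Proof of Proposition~\ref{obs}}
We first find $\Gamma$ and $W$ such that
\begin{equation}\label{nom}
\la\nabla W(y),\cA y-g+f\ra<0\quad\hbox{for }y\neq0,\ g\in\Gamma(y_1),\ f=(0,\dots,0,f_q),\ \vert f_q\vert\leq\bar f .
\end{equation}
For $q=1$, take $W=\vert y\vert^2$ and $l_1>\bar f$. For $q>1$, let $\Gamma'$ and $W'$ solve the problem for the chain $y'=(y_2,\dots,y_q)$. Set $a=1-1/q$, $s=ly_1$, $k=\lf s\rr^a$ and
$$
\Gamma(y_1)=\{k\}\times\Gamma'(k),\qquad U=W'(y')^{(2q-1)/q}+Y_a(s,y_2).
$$
Then $\Gamma$ has the required form, and $U$ is $C^1$, positive definite and of degree $2q-1$. In the variables $(s,y')$, the largest derivative of $U$ over the allowed $g$ and $f$ equals $F-l\vert k-y_2\vert^2$. Here $F$, the contribution of the dynamics of $y'$, is upper semicontinuous, of degree $2q-2$ and independent of $l$. At a nonzero point where $k=y_2$, we have $y'\neq0$ and $\nabla Y_a=0$, so $F<0$ by induction. For $l$ large, $W=U^{(q+1)/(2q-1)}$ thus satisfies Eq.~\eqref{nom}.

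Now let $N(y)=1$ and $g\in\Gamma(h)$, with $f$ as in Eq.~\eqref{nom}. The graph of $\Gamma$ is closed, so by compactness the left-hand side of Eq.~\eqref{nom} is at most $-c$ when $\vert h-y_1\vert$ is small. For every $h$, it is at most $K(1+\vert h-y_1\vert)$. It is therefore bounded by $-c+K\vert h-y_1\vert$ on $\{N=1\}$, and by $-cN(y)+K\vert h-y_1\vert$ everywhere, by homogeneity.

Finally, by Eq.~\eqref{hom} and Young's inequality, each remaining component $f_i$, $i<q$, contributes at most
$$
KN(y)^{i/q}\vert f_i\vert\leq\frac c{2q}N(y)+K\vert f_i\vert^{q/(q-i)}\leq\frac c{2q}N(y)+K\vert f_i\vert,
$$
since $\vert f_i\vert\leq\bar f$. \fin

\begin{thebibliography}{99}
\bibitem{APA} V. Andrieu, L. Praly and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 47, 2008.
\bibitem{CHL} Y. Chitour, M. Harmouche and S. Laghrouche, ``$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design,'' arXiv:1411.6262, 2014.
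\bibitem{CM} E. Cruz-Zavala and J. A. Moreno, ``Levant's arbitrary-order exact differentiator: a Lyapunov approach,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019.
\bibitem{FM} B. Feldkord and F. Meyer auf der Heide, ``The mobile server problem,'' in \emph{Proc. ACM SPAA}, 2017.
\bibitem{Fil} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{FLD} L. Fridman, A. Levant and J. Davila, ``Observation of linear systems with unknown inputs via high-order sliding-modes,'' \emph{Int. J. Systems Sci.}, vol. 38, 2007.
\bibitem{GH} G. Goel and B. Hassibi, ``Competitive control,'' \emph{IEEE Trans. Automat. Control}, vol. 68, 2023.
\bibitem{Hau} M. L. J. Hautus, ``Strong detectability and observers,'' \emph{Linear Algebra Appl.}, vol. 50, 1983.
\bibitem{Hong} Y. Hong, ``Finite-time stabilization and stabilizability of a class of controllable systems,'' \emph{Systems Control Lett.}, vol. 46, 2002.
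\bibitem{KP} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol. 47, 2000.
\bibitem{Lev} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol. 76, 2003.
\bibitem{LSS} Z. Lin, A. A. Stoorvogel and A. Saberi, ``Output regulation for linear systems subject to input saturation,'' \emph{Automatica}, vol. 32, 1996.
\bibitem{LCS} W. Liu, Y. Chitour and E. Sontag, ``On finite-gain stabilizability of linear systems subject to input saturation,'' \emph{SIAM J. Control Optim.}, vol. 34, 1996.
\bibitem{Meg} A. Megretski, ``$L_2$ BIBO output feedback stabilization with saturated control,'' in \emph{Proc. 13th IFAC World Congress}, 1996.
\bibitem{Morse} A. S. Morse, ``Structural invariants of linear multivariable systems,'' \emph{SIAM J. Control}, vol. 11, 1973.
\bibitem{SHS} A. Saberi, P. Hou and A. A. Stoorvogel, ``On simultaneous global external and global internal stabilization of critically unstable linear systems with saturating actuators,'' \emph{IEEE Trans. Automat. Control}, vol. 45, 2000.
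\bibitem{SSS} A. Saberi, A. A. Stoorvogel and P. Sannuti, \emph{Internal and External Stabilization of Linear Systems with Constraints}. Birkh\"auser, 2012.
\bibitem{Shi} G. Shi, Y. Lin, S.-J. Chung, Y. Yue and A. Wierman, ``Online optimization with memory and competitive control,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{SSY} H. J. Sussmann, E. D. Sontag and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Trans. Automat. Control}, vol. 39, 1994.
\bibitem{Teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems Control Lett.}, vol. 18, 1992.
\bibitem{TK} A. R. Teel and N. Kapoor, ``The $L_2$ anti-windup problem: its definition and solution,'' in \emph{Proc. European Control Conf.}, 1997.
\bibitem{WSGS} X. Wang, A. Saberi, H. F. Grip and A. A. Stoorvogel, ``Simultaneous external and internal stabilization of linear systems with input saturation and non-input-additive sustained disturbances,'' \emph{Automatica}, vol. 48, 2012.
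\end{thebibliography}

\end{document}
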